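\documentclass{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\allowdisplaybreaks

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\E{\mathbf{E}}
\def\cO{\mathcal{O}}
\def\LP{\mathcal{LP}}
\def\sA{\mathsf{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Overlaps in the weakly non-unitary regime]{Classification and determinantal structure of the overlaps in the weakly non-unitary regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the eigenvector overlaps of $U_N\Sigma_N$ at distance of order $1/N$ from the unit circle, where $U_N$ is Haar unitary and $\Sigma_N\geq0$ is deterministic with uniformly bounded norm. The eigenvalues have a non-empty local limit if and only if $\det(1-s+s\Sigma_N^2)$ converges locally uniformly to an entire function $\Psi$. This Laguerre--P\'olya function then determines the limiting joint law of the eigenvalues and overlaps, and the vague limits of the $k$-th conditional diagonal and off-diagonal overlaps. When $\Psi$ has finitely many zeros, we express these limits as finite sums of explicit $k\times k$ determinants. The limit found by Noda for the induced spherical ensemble is the case without zeros. The same formulas give the bulk off-diagonal overlap of GUE resonances for any fixed number of channels with arbitrary couplings, and all bulk conditional overlaps of the elliptic Ginibre ensemble at weak non-Hermiticity.
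\end{abstract}

\maketitle

\section{Introduction}\label{S1}

The overlaps of left and right eigenvectors measure how far a matrix is from being normal. Their study for random matrices goes back to Chalker and Mehlig \cite{CM}. For the complex Ginibre ensemble, the law of the diagonal overlap was found in \cite{BD,F18}. Akemann, Tribe, Tsareas and Zaboronski \cite{ATTZ} showed that the mean overlaps of this ensemble, conditioned on $k$ eigenvalues, are determinants.

Noda \cite{N,N23} extended this determinantal structure to the induced spherical and induced Ginibre ensembles. In particular he treated the \emph{weakly non-unitary regime}, where the eigenvalues lie within $O(1/N)$ of the unit circle and the overlaps are of order one. He found the same limit for both ensembles and interpreted it as universal. He also asked for the corresponding structure in the elliptic Ginibre ensemble. His computations start from a product formula for the overlaps given all the eigenvalues, which is available only for a few ensembles. This leaves three questions. Which ensembles have Noda's limit? What other limits exist? Does a determinantal structure survive without the product formula?

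We answer these questions for $U_N\Sigma_N$, where $U_N$ is Haar unitary and the singular values $\Sigma_N$ are deterministic and uniformly bounded but otherwise arbitrary. Every bi-unitarily invariant ensemble is, up to conjugation, a mixture of models $U_N\Sigma_N$. The non-empty limits at scale $1/N$ form an infinite-dimensional family, indexed by the Laguerre--P\'olya function $\Psi(s)=\lim\det(1-s+s\Sigma_N^2)$. Noda's limit occurs exactly under a Lindeberg condition on the singular values. When $\Psi$ has finitely many zeros, the single determinant of \cite{ATTZ,N} is replaced by a \emph{sum of determinants over the critical points of $\Psi(s)e^{\kappa s}$}, where $\kappa$ depends on the eigenvalues whose overlap is taken. The other $\Psi$ are reached by continuity. We prove the same convergence in the bulk of the GUE with an anti-Hermitian perturbation of bounded trace and Hilbert--Schmidt norm, under the analogous convergence assumption. This answers Noda's question on the elliptic ensemble in the bulk limit at weak non-Hermiticity.

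Let us compare this with earlier work. The limiting eigenvalue kernels are known for Gaussian $\Psi$ \cite{FKS} and for polynomial $\Psi$ \cite{FK99,FS03}; for the universality of the former see \cite{Os}. Polynomial $\Psi$ describe resonances in chaotic scattering without time-reversal symmetry. There the mean diagonal overlap, or Petermann factor, was obtained in \cite{SFPB}. For one channel, the mean off-diagonal overlap was computed in \cite{FM} and the law of the diagonal overlap in \cite{FO}. Dubach \cite{D21,D23} treated truncated unitary matrices and rank-one deformations. The recent review \cite[Section 4.3.5]{FSa} records a non-perturbative off-diagonal formula only for one channel. For the elliptic Ginibre ensemble, the mean diagonal overlap given one eigenvalue was found in \cite{CFW}, where off-diagonal overlaps are listed among the open problems.

Our method does not use planar orthogonal polynomials. We first build the limit as an infinite triangular matrix, whose Hermitian part comes from the ergodic unitarily invariant matrices of Pickrell and Olshanski--Vershik \cite{P,OV}. The eigenvector recursion of \cite{CM,BD} then becomes a product of transfer matrices, as it does for products of Ginibre matrices \cite{BSV}. The main observation is that these transfer matrices have common eigenvectors, which have the form of Gaudin's one-magnon Bethe vectors \cite{Gau}. Each eigenvector contributes one product formula, and its average reduces to a Sturm--Liouville equation with a linear solution. For the convergence we use the partial Schur decomposition, as in \cite{F18,Os}. A single exact first moment shows that distant eigenvalues contribute nothing to the eigenvectors in the limit.

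\subsubsection*{Organisation of this paper}
Section~\ref{S2} introduces the models and the limiting triangular matrix. Section~\ref{S3} contains the main results. The determinantal formulas are proved in Section~\ref{S4} and the limit theorems in Section~\ref{S5}. Section~\ref{S6} lists what remains open.

\section{Preliminaries}\label{S2}

\subsection{Overlaps}
Let $\zeta_i$ be simple eigenvalues of a matrix, with spectral projections $P_i$. Their overlaps are
\[
\cO_{ij}=\tr P_iP_j^* .
\]
They form a positive semidefinite matrix, so $2|\cO_{ij}|\le\cO_{ii}+\cO_{jj}$. They do not change under an affine change of the spectral variable. We label eigenvalues by increasing modulus. For a random $N\times N$ matrix $A_N$, for $m\in\{1,2\}$ and $k\geq m$, the $k$-th conditional overlap of \cite{ATTZ,N} is the measure
\begin{equation}\label{DN}
D_{1,m}^{(N,k)}=\E\sum_{i_1,\dots,i_k\text{ distinct}}\cO_{i_1i_m}\,\delta_{(\zeta_{i_1},\dots,\zeta_{i_k})}.
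\end{equation}
Its density with respect to the $k$-th correlation measure is the conditional expectation of $\cO_{1m}$ given $k$ eigenvalues. Vague convergence means convergence against continuous functions of compact support.

We write $\|A\|_\circ=|\tr A|+\|A\|_{\mathrm{HS}}$ and often use
\begin{equation}\label{detb}
|\det(1+A)|\le\exp\bigl(\re\tr A+\tfrac12\|A\|_{\mathrm{HS}}^2\bigr).
\end{equation}
By Cauchy's estimate, $e^{-\tr A}\det(1+A)$ is therefore Lipschitz on Hilbert--Schmidt balls, uniformly in the dimension.

\subsection{The weakly non-unitary regime}
Let $U_N$ be Haar distributed on $U(N)$ and let $\Sigma_N\geq0$ be deterministic. We set
\begin{equation}\label{model}
A_N=N(1-U_N\Sigma_N),\qquad \Gamma_N=1-\Sigma_N^2,\qquad \Psi_N(s)=\det(1-s\Gamma_N).
\end{equation}
Let $\LP$ be the set of functions
\begin{equation}\label{LP}
\Psi(s)=e^{-cs-\sigma^2s^2/2}\prod_{a\geq1}(1-\gamma_as)e^{\gamma_as},
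\end{equation}
where $c\in\R$, $\sigma\geq0$, and $(\gamma_a)$ is an empty, finite or infinite list of non-zero real numbers with $\gamma_a\le1$ and $\sum\gamma_a^2<\infty$. By the Laguerre--P\'olya theorem, every locally uniform limit of $\Psi_N$ lies in $\LP$. Every element of $\LP$ occurs: take a slowly growing number of the $\gamma_a$ as eigenvalues of $\Gamma_N$, and let the other eigenvalues be $\pm\sigma N^{-1/2}$ in equal proportions, shifted so that $\tr\Gamma_N=c$.

We call $\Psi=e^{-cs}$ \emph{degenerate}. We put $\phi=-\log\Psi$ and
\begin{equation}\label{dd}
\phi'[s,u]=\frac{\phi'(s)-\phi'(u)}{s-u}=\sigma^2+\sum_a\frac{\gamma_a^2}{(1-\gamma_as)(1-\gamma_au)}.
\end{equation}

\subsection{The triangular model}
Fix $\Psi\in\LP$. Let $g$ be a standard real Gaussian variable and let $\xi_a$ be standard complex Gaussian variables, all independent. Put
\[
X_a=|\xi_a|^2,\qquad Y=c+\sigma g+\sum_a\gamma_a(X_a-1).
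\]
Then $\E e^{sY}=1/\Psi(s)$ for $0\le\re s<1$. We write $\E_s[\,\cdot\,]=\Psi(s)\E[e^{sY}\,\cdot\,]$. Define
\begin{equation}\label{q}
q_u(y)=\E\Bigl[\sigma^2+\sum_a\frac{\gamma_a^2X_a}{1-\gamma_au}\Bigm|Y=y\Bigr],
\qquad\text{so that}\qquad \E_s\,q_u(Y)=\phi'[s,u].
\end{equation}
The second identity determines $q_u$ by Laplace inversion.

We always write $\zeta=y/2+ix$, so that $y=\zeta+\bar\zeta$. Let $p$ be the law of $Y$, and set
\begin{equation}\label{K}
\mu(d\zeta)=p(dy)\,\frac{dx}{2\pi},\qquad K(w)=\int_0^1\Psi(s)e^{sw}\,ds,\qquad R_k=\det\bigl(K(\zeta_i+\bar\zeta_j)\bigr)_{i,j=1}^k .
\end{equation}
By Plancherel's theorem, $f\mapsto\int_0^1f(s)\Psi(s)^{1/2}e^{s\zeta}ds$ is an isometry from $L^2[0,1]$ into $L^2(\mu)$. Hence $K(\zeta+\bar\zeta')$ is a projection kernel of infinite rank. Let $\zeta_1,\zeta_2,\dots$ be the associated determinantal process, ordered by modulus. Its correlation functions with respect to $\mu$ are the $R_k$.

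Given the points, attach to $\zeta_j$ an independent copy $(g_j,(\xi_{ja})_a)$ of $(g,(\xi_a)_a)$, conditioned on $Y=y_j$. Let $g_{ij}$, $i<j$, be further independent standard complex Gaussian variables. The \emph{triangular model} is the upper triangular matrix
\begin{equation}\label{T}
T_{jj}=\zeta_j,\qquad T_{ij}=\sigma g_{ij}+\sum_a\gamma_a\bar\xi_{ia}\xi_{ja}\quad(i<j).
\end{equation}
Let $T^{(n)}$ be its $n\times n$ corner and $\cO^{(n)}$ the overlap matrix of $T^{(n)}$. For degenerate $\Psi$, the matrix $T$ is diagonal and the points form a sine process on a vertical line.

\section{Main results}\label{S3}

We begin with the determinantal structure of the limit. Given $\zeta_1,\dots,\zeta_k$ and $m\in\{1,2\}$, we write
\[
\kappa=\zeta_1+\bar\zeta_m,\qquad \alpha_i=\zeta_i-\zeta_1,\qquad \beta_j=\bar\zeta_j-\bar\zeta_m .
\]
For a solution $u\notin\{0,1\}$ of $\phi'(u)=\kappa$, define the $k\times k$ matrix
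\begin{equation}\label{M}
M_{ij}(u)=\int_0^1\Psi(s)e^{s(\zeta_i+\bar\zeta_j)}\Bigl(\alpha_i-\frac1{s-u}\Bigr)\Bigl(\beta_j-\frac1{s-u}\Bigr)ds .
\end{equation}
The residue of the integrand at $s=u$ is a multiple of $\kappa-\phi'(u)$, so it vanishes. The integral is taken along any path that avoids $u$.

\begin{thm}[Determinantal structure]\label{ThmA}
Let $\Psi\in\LP$. The limits $\cO_{ij}=\lim_n\cO^{(n)}_{ij}$ exist almost surely. The measures \eqref{DN} formed with them are locally finite and have densities $\mathfrak D^{(k)}_{1,m}$ with respect to $\mu^{\otimes k}$.
\begin{itemize}
\item[(I)] For every $\Psi\in\LP$,
\begin{equation}\label{D1}
\mathfrak D^{(1)}_{1,1}(\zeta)=\int_0^1\Psi(s)e^{sy}\bigl(1+s(1-s)q_s(y)\bigr)ds .
\end{equation}
\item[(II)] If $\Psi$ is non-degenerate and has finitely many zeros, then for $m=1,2$ and all $k\geq m$, almost everywhere,
\begin{equation}\label{Dk}
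\mathfrak D^{(k)}_{1,m}=\frac{1}{\prod_{i\neq1}\alpha_i^2\prod_{j\neq m}\beta_j^2}
\sum_{u:\ \phi'(u)=\kappa}\frac{u(u-1)}{\phi''(u)}\prod_{j=1}^k\bigl(\alpha_j\beta_j+q_u(y_j)\bigr)\det M(u).
\end{equation}
The number of terms is the number of distinct zeros of $\Psi$, plus one if $\sigma>0$.
\end{itemize}
\end{thm}

The next theorem is our main result.

\begin{thm}[Classification]\label{ThmB}
Let $A_N$ be as in \eqref{model}, with $\sup_N\|\Sigma_N\|<\infty$.
\begin{itemize}
\item[(I)] The eigenvalue process of $A_N$ converges in distribution to a process that is not almost surely empty if and only if $\Psi_N$ converges locally uniformly on $\C$. Different limits $\Psi\in\LP$ give different eigenvalue processes.
\item[(II)] Suppose that $\Psi_N\to\Psi$ locally uniformly. For every $n$, the vector $((\zeta_i)_{i\le n},(\cO_{ij})_{i,j\le n})$ of $A_N$ converges in distribution to that of the triangular model.
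\item[(III)] Under the same assumption, $D^{(N,k)}_{1,m}\to\mathfrak D^{(k)}_{1,m}\,\mu^{\otimes k}$ vaguely, for $m=1,2$ and all $k\geq m$. The limit depends vaguely continuously on $\Psi\in\LP$.
\end{itemize}
\end{thm}

In particular, if $\Psi$ has infinitely many zeros, the conditional overlaps are the vague limits of \eqref{Dk} along truncations of the product \eqref{LP}. By conditioning, (II) also holds for random $\Sigma_N$ independent of $U_N$, whenever $\Psi_N\to\Psi$ in probability.

We turn to the Hermitian side. Let $H_N$ be a GUE matrix, with density proportional to $e^{-N\tr H^2/2}$. Fix $E\in(-2,2)$ and put $\nu=\sqrt{1-E^2/4}$.

\begin{thm}[Weakly non-Hermitian regime]\label{ThmC}
Let $\Lambda_N$ be deterministic Hermitian matrices with $\sup_N\|\Lambda_N\|_\circ<\infty$. Suppose that
\[
\Gamma_N=4\nu\Lambda_N(1+2\nu\Lambda_N+\Lambda_N^2)^{-1}
\]
exists and that $\det(1-s\Gamma_N)\to\Psi(s)$ locally uniformly. Then $\Psi\in\LP$, and the conclusions \textup{(II)} and \textup{(III)} of Theorem~\ref{ThmB} hold for
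\[
A_N=2i\nu N(H_N-i\Lambda_N-E).
\]
\end{thm}

For $\rho>0$ let $\Psi_\rho(s)=e^{\rho^2s(1-s)}$.

\begin{cor}\label{Cor}
\begin{itemize}
\item[(I)] \textup{\textbf{(Lindeberg condition)}} In Theorem~\ref{ThmB}, the limit is the model of $\Psi_\rho$ if and only if
\[
\|\Gamma_N\|\to0,\qquad\tr\Gamma_N^2\to2\rho^2,\qquad\tr\Gamma_N\to-\rho^2 .
\]
\item[(II)] \textup{\textbf{(Elliptic Ginibre ensemble)}} Let $\Lambda_N=\sqrt{(1-\tau_N)/(1+\tau_N)}\,\widetilde H_N$, where $\widetilde H_N$ is an independent copy of $H_N$ and $N(1-\tau_N)\to t\in(0,\infty)$. Then the conclusions of Theorem~\ref{ThmC} hold with $\Psi=\Psi_\rho$ and $\rho^2=(4-E^2)t$.
\item[(III)] \textup{\textbf{(Resonances)}} Let $\Lambda_N$ have rank $r\geq1$ and fixed positive eigenvalues $\lambda_1,\dots,\lambda_r$. Then Theorem~\ref{ThmC} applies with $\Psi(s)=\prod_a(1-\gamma_as)$, where $\gamma_a=4\nu\lambda_a/(1+2\nu\lambda_a+\lambda_a^2)$ are the transmission coefficients. In particular,
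\[
\mathfrak D^{(2)}_{1,2}=\frac1{|\zeta_1-\zeta_2|^4}\sum_u\frac{u(u-1)\,q_u(y_1)q_u(y_2)}{\sum_a\gamma_a^2(1-\gamma_au)^{-2}}\,\det M(u),
\]
where $u$ runs over the solutions of $\sum_a\gamma_a/(1-\gamma_au)=\zeta_1+\bar\zeta_2$.
\end{itemize}
\end{cor}

\begin{rem}[Noda's limit]
For $\Psi=\Psi_\rho$ we have $q_u=\sigma^2=2\rho^2$, and the only root is $u=\frac12+\kappa/\sigma^2$. Integration by parts gives
\[
M_{ij}=(\alpha_i\beta_j-\sigma^2)K(\zeta_i+\bar\zeta_j)-\frac1u-\frac{e^{\zeta_i+\bar\zeta_j}}{1-u}.
\]
Our $\zeta$ is $-\sigma$ times the local variable of \cite{N}. After this substitution and the passage from $\mu$ to area measure, the entry $M_{11}$ gives the function $\mathcal L_\rho$ of \cite{N}, and its Schur complement gives the kernel $\mathcal K^{(\mathbf w)}_{1,1}$. For the elliptic ensemble, \eqref{D1} recovers the conditional mean of \cite[Corollary 2.11]{CFW}.
\end{rem}

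\begin{rem}
The sum \eqref{Dk} has a single term in exactly two cases: $\Psi$ has no zeros, or $\sigma=0$ and all $\gamma_a$ are equal. The weak limits of the ensembles with product formulas in \cite{N,N23,FM,D21,D23} are of these two kinds.
\end{rem}

\section{Analysis of the triangular model: Proof of Theorem~\ref{ThmA}}\label{S4}

\subsection{Transfer matrices}
Put $X_0=1$, $\gamma_0=0$ and $X=(X_a)_{a\geq0}$. On sequences indexed by $a\geq0$ we use the bilinear form and the seminorm
\[
\langle d,d'\rangle=\sigma^2d_0d_0'+\sum_{a\geq1}\gamma_a^2d_ad'_a,\qquad\|d\|^2=\langle d,\bar d\rangle .
\]
Let $\mathfrak h$ be the space of sequences of finite seminorm with $d_a=d_b$ whenever $\gamma_a=\gamma_b$, modulo those of seminorm zero. Define $v(y)=\E[X\mid Y=y]$ and
\begin{equation}\label{A}
(\sA(y)d)_a=\E\bigl[X_a\bigl(\gamma_a(\kappa-Y)d_a+\langle X,d\rangle\bigr)\bigm|Y=y\bigr].
\end{equation}
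Here $\kappa$ is a complex parameter. By exchangeability, $v(y)\in\mathfrak h$ and $\sA(y)$ preserves $\mathfrak h$. For $J=\{j_1<\dots<j_r\}$ put $c_J(\kappa)=1$ if $r=1$, and otherwise
\[
c_J(\kappa)=\bigl\langle v(y_{j_r}),\sA(y_{j_{r-1}})\cdots\sA(y_{j_2})v(y_{j_1})\bigr\rangle .
\]

\begin{lem}\label{L1}
Conditionally on all the points, for $i,j\le n$,
\begin{equation}\label{quenched}
\E[\cO^{(n)}_{ij}\mid\boldsymbol\zeta]=\sum_{\{i,j\}\subset J\subset\{1,\dots,n\}}\frac{c_J(\zeta_i+\bar\zeta_j)}{\prod_{l\in J\setminus i}(\zeta_i-\zeta_l)\prod_{l\in J\setminus j}(\bar\zeta_j-\bar\zeta_l)}.
\end{equation}
\end{lem}

\begin{proof}
All expectations in this proof are conditional on the points. Let $r_j$ and $r'_j$ be the $j$-th columns of $(\omega-T^{(n)})^{-1}$ and $(\bar\omega'-T^{(n)})^{-1}$. Put $\psi^{(j)}_a=\sum_{l\le j}\bar\xi_{la}r_l$, and define $\psi'^{(j)}_a$ in the same way from the $r'_l$. By \eqref{T},
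\[
(\omega-\zeta_j)r_j=e_j+\sigma\sum_{l<j}g_{lj}r_l+\sum_a\gamma_a\xi_{ja}\psi_a^{(j-1)}.
\]
Set
\[
d_0^{(j)}=\E\sum_{l\le j}(r'_l)^*r_l,\qquad d^{(j)}_a=\E\,(\psi'^{(j)}_a)^*\psi_a^{(j)},\qquad w_j=\frac1{(\omega-\zeta_j)(\omega'-\bar\zeta_j)},
\]
and $\kappa=\omega+\omega'$. The vector $e_j$ is orthogonal to the earlier columns. The phases of the $g_{lj}$ and $\xi_{ja}$ remain independent and uniform under the conditioning. Averaging over them gives, with $d=d^{(j-1)}$ and for all $a\geq0$,
\[
d^{(j)}_a=d_a+\Bigl(\frac1{\omega-\zeta_j}+\frac1{\omega'-\bar\zeta_j}\Bigr)\gamma_av_a(y_j)d_a+w_j\E\bigl[X_a(1+\langle X,d\rangle)\bigm|Y=y_j\bigr].
\]
The bracket in the second term equals $w_j(\kappa-y_j)$. Thus
\[
d^{(j)}=(1+w_j\sA(y_j))d^{(j-1)}+w_jv(y_j),\qquad d^{(0)}=0 .
\]
Since $v_0=1$ and $(\sA(y)d)_0=\langle v(y),d\rangle$, we obtain
\[
\sum_{i,j\le n}\frac{\E\cO^{(n)}_{ij}}{(\omega-\zeta_i)(\omega'-\bar\zeta_j)}=d^{(n)}_0=\sum_{J\neq\emptyset}c_J(\omega+\omega')\prod_{l\in J}w_l .
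\]
Each $c_J$ is a polynomial. Taking residues at $\omega=\zeta_i$ and $\omega'=\bar\zeta_j$ gives \eqref{quenched}.
\end{proof}

We shall use the following monotonicity twice. Let $\Pi$ be the orthogonal projection onto the span of some eigenvectors of a matrix. The overlaps of the restriction to this span are $\tr P_i\Pi P_j^*$, and
\begin{equation}\label{mono}
\bigl(\cO_{ij}-\tr P_i\Pi P_j^*\bigr)_{i,j}=\bigl(\tr P_i(1-\Pi)P_j^*\bigr)_{i,j}\geq0 .
\end{equation}
So each fixed corner of $\cO^{(n)}$ increases with $n$ in the positive semidefinite order. Let $\Psi^{[l]}$ be obtained from \eqref{LP} by keeping only $\gamma_1,\dots,\gamma_l$.

\begin{lem}\label{L2}
For non-negative $f\in C_c(\C)$, the quantity $\E\sum_if(\zeta_i)\lim_n\cO^{(n)}_{ii}$ is finite. It is the limit, as $l\to\infty$, of the same quantity for $\Psi^{[l]}$.
\end{lem}

\begin{proof}
By Lemma~\ref{L1} and monotone convergence, the quantity equals
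\begin{equation}\label{series}
\sum_{r\geq1}\sum_{i=1}^r\int_{|\zeta_1|<\dots<|\zeta_r|}f(\zeta_i)\,c_{\{1,\dots,r\}}(y_i)\,\frac{R_r}{\prod_{j\neq i}|\zeta_i-\zeta_j|^2}\,d\mu^{\otimes r},
\end{equation}
provided that this converges absolutely. In $R_r$ take the Schur complement of the entry $(i,i)$. It is positive semidefinite, and its $j$-th diagonal entry is at most $K(y_j)$ and is $O(|\zeta_i-\zeta_j|^2)$ near $\zeta_i$. For $\zeta_i$ in a compact set, Hadamard's inequality gives
\begin{equation}\label{had}
\frac{R_r}{\prod_{j\neq i}|\zeta_i-\zeta_j|^2}\le C^r\prod_{j=1}^r\frac{K(y_j)}{1+|\zeta_j|^2}.
\end{equation}

Next we bound $c_J$. The indices with $\gamma_a=1$ need separate care. Let $n_*$ be their number and $X_*$ the average of the corresponding $X_a$, with $X_*=0$ if $n_*=0$. Let $X'$ consist of the other coordinates of $X$, and write $Y=n_*X_*+Y'$. On $\mathfrak h$, the vector $v$ and the operator $\sA$ do not change if each $X_a$ with $\gamma_a=1$ is replaced by $X_*$. For such $a$, the expression inside \eqref{A} then becomes $X_*((\kappa-Y')d_a+\langle X',d\rangle)$, because the terms in $X_*^2$ cancel. For the other $a$ we use $|\gamma_a|X_a\le\|X'\|$. Hence, for bounded $\kappa$, both $v$ and $\sA$ are conditional expectations of objects of norm at most
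\[
C(1+X_*)Z,\qquad Z=1+Y'^2+\|X'\|^2 .
\]
Since $1+X_*\le(1+|Y|)(1+|Y'|)$, we have for $\zeta=Y/2+ix$
\begin{equation}\label{dom}
\int_\R\frac{(1+X_*)Z\,K(Y)}{1+|\zeta|^2}\,dx\le CZ^2e^{\max(Y',0)}\int_0^1(1-s)^{n_*}e^{sn_*X_*}ds .
\end{equation}
The last integral has mean one and is independent of $(X',Y')$. The factor $Z^2e^{\max(Y',0)}$ lies in $L^{1+\delta}$ for some $\delta>0$, because the remaining $\gamma_a$ stay away from $1$. So the $r$-th term of \eqref{series} is at most $rC^r/r!$ in absolute value.

These bounds are uniform over the truncations $\Psi^{[l]}$ with $l$ large. Write each term of \eqref{series} as an integral in $x_1,\dots,x_r$ of an expectation over $r$ unconditioned copies of $(g,\xi)$. As $l\to\infty$ the integrand converges almost everywhere. It is uniformly integrable by \eqref{had} and \eqref{dom}. Hence each term converges, and so does the sum.
\end{proof}

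\begin{lem}\label{L3}
Let $\Psi$ be non-degenerate with finitely many zeros, and put $\epsilon_a(u)=(1-\gamma_au)^{-1}$. For all but finitely many $\kappa$, and for all $y$ and $y_j$ outside a $p$-null set that does not depend on $\kappa$,
\begin{equation}\label{diag}
v(y)=\sum_{\phi'(u)=\kappa}\frac{q_u(y)}{\phi''(u)}\,\epsilon(u)\ \text{ in }\mathfrak h,\qquad
c_J(\kappa)=\sum_{\phi'(u)=\kappa}\frac1{\phi''(u)}\prod_{j\in J}q_u(y_j)\quad(|J|\geq2).
\end{equation}
Moreover $\sum_{\phi'(u)=y}q_u(y)/\phi''(u)=1$ for almost every $y$.
\end{lem}

\begin{proof}
The rational function $\phi'$ has degree $\dim\mathfrak h$. So for all but finitely many $\kappa$ the equation $\phi'(u)=\kappa$ has $\dim\mathfrak h$ simple roots. By \eqref{dd}, $\langle\epsilon(u),\epsilon(u')\rangle=\phi'[u,u']$. This vanishes for distinct roots and equals $\phi''(u)\neq0$ for $u=u'$. Thus the $\epsilon(u)$ form an orthogonal basis of $\mathfrak h$. Since $\langle v(y),\epsilon(u)\rangle=q_u(y)$, the first formula follows.

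The second formula follows from the first and from the identity
\begin{equation}\label{bethe}
\sA(y)\epsilon(u)=q_u(y)\epsilon(u)\qquad\text{when }\kappa=\phi'(u).
\end{equation}
We check \eqref{bethe} by applying $\E_s$ to both sides. Under $\E_s$ the $X_a$, $a\geq1$, are independent exponential variables with means $\epsilon_a(s)$, and $\E_sY=\phi'(s)$. Therefore
\begin{align*}
\E_s[X_a(\kappa-Y)]&=\epsilon_a(s)\bigl(\kappa-\phi'(s)-\gamma_a\epsilon_a(s)\bigr),\\
\E_s[X_a\langle X,\epsilon(u)\rangle]&=\epsilon_a(s)\bigl(\phi'[s,u]+\gamma_a^2\epsilon_a(s)\epsilon_a(u)\bigr).
\end{align*}
Using $\kappa-\phi'(s)=(u-s)\phi'[s,u]$, we get
\[
\E_s(\sA(Y)\epsilon(u))_a=\phi'[s,u]\,\epsilon_a(s)\bigl(1+\gamma_a(u-s)\epsilon_a(u)\bigr)=\phi'[s,u]\,\epsilon_a(u).
\]
By \eqref{q} and uniqueness of the Laplace transform, \eqref{bethe} holds for almost every $y$. Both sides are rational in $u$, so one null set serves for all $u$.

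For the last claim take $\kappa=y$, noting that $p$ has no atoms. If $\sigma>0$, read off the coordinate $a=0$ in the first formula. If $\sigma=0$, apply the functional $d\mapsto\sum_a\gamma_ad_a$. It takes the same value $y-c+\sum_a\gamma_a$ on $v(y)$ and on every $\epsilon(u)$.
\end{proof}

\subsection{Integrating out the other eigenvalues}
We extend the notation $\alpha_l,\beta_l$ to indices $l>k$.

\begin{lem}\label{L4}
Let $\Psi$ be as in Lemma~\ref{L3}. Let $\zeta_1,\dots,\zeta_k$ be distinct, with $K(\kappa)\neq0$, and let $u\notin\{0,1\}$ be a simple root of $\phi'(u)=\kappa$. Then
\begin{equation}\label{fred}
\sum_{n\geq0}\frac1{n!}\int R_{k+n}\prod_{l=k+1}^{k+n}\frac{q_u(y_l)}{\alpha_l\beta_l}\,\mu(d\zeta_l)=\frac{u(u-1)\det M(u)}{\prod_{i\neq1}\alpha_i\prod_{j\neq m}\beta_j},
\end{equation}
where $i,j\le k$ on the right. The left side converges absolutely.
\end{lem}

\begin{proof}
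Absolute convergence follows as in \eqref{had} and \eqref{dom}, since $|q_u(y)|\le\|\epsilon(u)\|\,\|v(y)\|$. Assume first that $\Psi(1)\neq0$.

For a function $h$ on $[0,1]$ without zeros and with $\int h\neq0$, put
\[
G_h(s,t)=\frac{\int_0^{\min(s,t)}h\ \int_{\max(s,t)}^1h}{\int_0^1h}.
\]
This is the Dirichlet Green function of $L_h=-\partial h^{-1}\partial$, and it defines a trace class operator. Integration by parts gives Hoeffding's identity
\begin{equation}\label{hoef}
\int hf_1f_2-\frac{\int hf_1\int hf_2}{\int h}=\iint G_h(s,t)f_1'(s)f_2'(t)\,ds\,dt .
\end{equation}
For a kernel $G$ we write $\widehat G(\alpha,\beta)=\iint G(s,t)e^{s\alpha+t\beta}ds\,dt$.

Take $h(s)=\Psi(s)e^{\kappa s}$. Then $K(\zeta_i+\bar\zeta_j)=\int he^{s\alpha_i}e^{s\beta_j}$ and $\alpha_1=\beta_m=0$. Taking the Schur complement of the entry $(1,m)$ and using \eqref{hoef}, we find
\[
R_{k+n}=(-1)^{m+1}K(\kappa)\det\bigl(\alpha_i\beta_j\widehat G_h(\alpha_i,\beta_j)\bigr)_{i\neq1,\,j\neq m}.
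\]
The factors $\alpha_l\beta_l$ with $l>k$ cancel those in \eqref{fred}, and what remains is the series of a Fredholm minor. By Plancherel's theorem in $x$ and by \eqref{q},
\[
\int\Bigl(\int_0^1f_1e^{s(\zeta-\zeta_1)}ds\Bigr)\Bigl(\int_0^1f_2e^{t(\bar\zeta-\bar\zeta_m)}dt\Bigr)q_u(y)\,\mu(d\zeta)=\int_0^1f_1f_2V,\qquad V(s)=\frac{\phi'[s,u]}{h(s)}.
\]
The two inner integrals define bounded maps from $L^2[0,1]$ to $L^2(|q_u|\mu)$. So we may transfer the minor to $L^2[0,1]$, and the left side of \eqref{fred} becomes
\begin{equation}\label{minor}
(-1)^{m+1}K(\kappa)\det(1+G_hV)\det\bigl(\alpha_i\beta_j\widehat G(\alpha_i,\beta_j)\bigr)_{i\neq1,\,j\neq m},\qquad G=(L_h+V)^{-1},
\end{equation}
with $i,j\le k$. When the inverse does not exist, \eqref{minor} stands for its Fredholm series. For fixed $\alpha_i$ and $\beta_j$, this series and $M(u)$ are continuous in $\kappa$ along the root $u(\kappa)$. We may therefore assume that $\kappa$, and hence $u$, is not real.

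Since $V=(1/h)'/(s-u)$, the function $s-u$ is annihilated by $L_h+V$. With $\tilde h=h/(s-u)^2$ this gives the factorisation $L_h+V=(s-u)^{-1}L_{\tilde h}(s-u)^{-1}$. Assuming $\int\tilde h\neq0$, we obtain
\[
G(s,t)=(s-u)(t-u)G_{\tilde h}(s,t).
\]
Let $f_0(s)=\int_0^sh$, and let $f$ solve $(L_h+V)f=0$ with the same initial data as $f_0$. The Gelfand--Yaglom formula \cite{GY} states that $\det(1+G_hV)=f(1)/f_0(1)$. It holds for complex coefficients, because
\[
G_h(s,t)=f_0(s)\Bigl(1-\frac{f_0(t)}{f_0(1)}\Bigr)-\mathbf 1_{t<s}\bigl(f_0(s)-f_0(t)\bigr)
\]
is a rank-one perturbation of a Volterra kernel. Here $f(s)=-u(s-u)\int_0^s\tilde h$, so
\[
K(\kappa)\det(1+G_hV)=u(u-1)\int_0^1\tilde h .
\]
Finally put $F_\alpha(s)=e^{s\alpha}(\alpha(s-u)-1)$. Then $M_{ij}=\int\tilde hF_{\alpha_i}F_{\beta_j}$, while $F_0=-1$ and $F_\alpha'=\alpha^2(s-u)e^{s\alpha}$. Applying \eqref{hoef} to $\tilde h$ gives
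\[
\det M(u)=(-1)^{m+1}\int_0^1\tilde h\ \cdot\ \det\bigl(\alpha_i^2\beta_j^2\widehat G(\alpha_i,\beta_j)\bigr)_{i\neq1,\,j\neq m}.
\]
Comparison with \eqref{minor} proves \eqref{fred}.

The argument works equally on $[0,b]$, with $b<1$ replacing the upper limit in \eqref{K} and \eqref{M}, and with $u(u-b)$ in place of $u(u-1)$. Letting $b\uparrow1$ removes first the assumption $\int\tilde h\neq0$ and then, by dominated convergence, the assumption $\Psi(1)\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmA}]
The limits $\cO_{ij}$ exist by \eqref{mono} and Lemma~\ref{L2}. Local finiteness for general $k$ follows from the bounds in that lemma: in \eqref{series} one marks $k-1$ further points in a compact set, inside or outside $J$, and \eqref{had} applies as before.

Let $\Psi$ be as in (II). Lemmas~\ref{L1} and~\ref{L3} give expressions that do not depend on the order of the points. For any two points, which we relabel $\zeta_1$ and $\zeta_2$, they read
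\begin{align*}
\E[\cO_{11}\mid\boldsymbol\zeta]&=\sum_{\phi'(u)=y_1}\frac{q_u(y_1)}{\phi''(u)}\prod_{l\geq2}\Bigl(1+\frac{q_u(y_l)}{\alpha_l\beta_l}\Bigr),\\
\E[\cO_{12}\mid\boldsymbol\zeta]&=\frac1{\alpha_2\beta_1}\sum_{\phi'(u)=\zeta_1+\bar\zeta_2}\frac{q_u(y_1)q_u(y_2)}{\phi''(u)}\prod_{l\geq3}\Bigl(1+\frac{q_u(y_l)}{\alpha_l\beta_l}\Bigr).
\end{align*}
Fix $k$ points, expand the product over the others, and average. This produces the left side of \eqref{fred}, and \eqref{Dk} follows.

For (I), the degenerate case is trivial. If $\Psi$ is as in (II), take $k=1$ and note that
\[
\frac{d}{ds}\,\frac{s(1-s)h(s)}{s-u}=h(s)\Bigl(\frac{u(u-1)}{(s-u)^2}-1-s(1-s)\phi'[s,u]\Bigr).
\]
Hence $u(u-1)M_{11}(u)=\int_0^1h(s)(1+s(1-s)\phi'[s,u])\,ds$. Multiply by $q_u(y)/\phi''(u)$ and sum over $u$. Lemma~\ref{L3} gives \eqref{D1}, because $\phi'[s,u]=\langle\epsilon(u),\epsilon(s)\rangle$ and $\langle v(y),\epsilon(s)\rangle=q_s(y)$. For general $\Psi$, integrate \eqref{D1} for $\Psi^{[l]}$ against $f\in C_c(\C)$ and let $l\to\infty$. The left side converges by Lemma~\ref{L2}. The right side, written as an expectation over $(g,\xi)$, converges by dominated convergence, since $0\le(1-s)\epsilon_a(s)\le1$.
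\end{proof}

\section{Proof of main results}\label{S5}

\subsection{A convergence criterion}
Let $A_N$ be random matrices whose eigenvalues in any fixed disc are almost surely simple for large $N$. For distinct indices $i_1,\dots,i_k$, restrict $A_N$ to the span of the corresponding eigenvectors and use their Gram--Schmidt basis. This gives an upper triangular matrix $T_{i_1\dots i_k}$, defined up to conjugation by a diagonal unitary matrix. A \emph{test function} is a bounded continuous function of such a matrix that is invariant under this conjugation and vanishes when the diagonal leaves a compact set. Sums over $i_1,\dots,i_k$ run over distinct indices.

\begin{prop}\label{crit}
Suppose that the following hold for some $\Psi\in\LP$.
\begin{itemize}
\item[(C1)] For every $k$ and every test function $F$,
\[
\E\sum F(T_{i_1\dots i_k})\to\int_{\R^k}\E\bigl[F(T^{(k)})R_k\bigr]\prod_j\frac{dx_j}{2\pi}.
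\]
On the right, \eqref{T} is formed from unconditioned copies of $(g,\xi)$, and $\zeta_j=Y_j/2+ix_j$.
\item[(C2)] $D^{(N,1)}_{1,1}$ converges vaguely to the right side of \eqref{D1} times $\mu$.
\item[(C3)] $\limsup_ND^{(N,k)}_{1,1}(W^k)<\infty$ for every $k$ and every disc $W$.
\end{itemize}
Then the convergence statements in Theorem~\ref{ThmB}\,\textup{(II)} and \textup{(III)} hold for $A_N$.
\end{prop}

\begin{proof}
Let $W$ be a disc centred at $0$. Let $n_W$ be the number of eigenvalues in $W$ and $T_W=T_{1\dots n_W}$. For a test function $F\geq0$ on $n\times n$ matrices, inclusion--exclusion gives
\[
\E[F(T_W);n_W=n]=\sum_{r\geq0}\frac{(-1)^r}{r!}\,\E\sum_{i_1,\dots,i_{n+r}}F(T_{i_1\dots i_n})\mathbf 1\{|\zeta_{i_1}|<\dots<|\zeta_{i_n}|\}\prod_{j\le n+r}\mathbf 1_W(\zeta_{i_j}),
\]
up to the event of a tie in modulus, whose probability tends to zero by (C1). Each term converges by (C1), since the discontinuities lie in null sets. The partial sums are alternately upper and lower bounds, and the limiting series converges by Hadamard's inequality. Hence $T_W$ converges in distribution to the corresponding corner of the triangular model. So does its overlap matrix $\cO^W$, jointly with the eigenvalues.

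Let $f\in C_c(\C)$ be non-negative and supported in $W$. By (C2), Theorem~\ref{ThmA}\,(I) and Fatou's lemma,
\[
\limsup_N\E\sum_if(\zeta_i)(\cO_{ii}-\cO^W_{ii})\le\E_\Psi\sum_if(\zeta_i)(\cO_{ii}-\cO^W_{ii}),
\]
where $\E_\Psi$ refers to the triangular model. The right side tends to zero as $W\uparrow\C$. By \eqref{mono}, the differences $\cO_{ij}-\cO_{ij}^W$ are controlled by the diagonal ones. This proves (II).

The non-negative variables $\sum_if(\zeta_i)\cO_{ii}$ converge in distribution and in mean, so they are uniformly integrable. Hence $Z_W=\sum_{\zeta_i\in W}\cO_{ii}$ is uniformly integrable for every $W$. By (C3), $\E Z_Wn_W^{k}$ is bounded. Splitting according to the size of $n_W$ shows that $Z_Wn_W^{k-1}$ is uniformly integrable. This variable dominates $\sum|\cO_{i_1i_m}|\prod_j\mathbf 1_W(\zeta_{i_j})$, so (III) follows from (II).
\end{proof}

Both models use the following facts, which are essentially contained in \cite{OV}. Let $v_1,\dots,v_k$ be the first columns of a Haar unitary matrix, obtained by the Gram--Schmidt process from standard Gaussian vectors $\xi_1,\dots,\xi_k\in\C^N$.

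\begin{lem}\label{gauss}
Let $B_N$ be Hermitian matrices. Every $L^q$ norm of $Nv_i^*B_Nv_j$, $q<\infty$, is at most $C_q\|B_N\|_\circ$. If $\|B_N\|_\circ$ is bounded, then $Nv_i^*B_Nv_j-\xi_i^*B_N\xi_j\to0$ in probability.

If $\Gamma_N\le1$ and $\det(1-s\Gamma_N)\to\Psi(s)$ locally uniformly, then $\|\Gamma_N\|_\circ$ is bounded. Moreover, jointly in distribution, for $i<j\le k$ and $0<s<1$,
\[
\xi_j^*\Gamma_N\xi_j\to Y_j,\qquad\xi_i^*\Gamma_N\xi_j\to T_{ij},\qquad\xi_1^*\Gamma_N^2(1-s\Gamma_N)^{-1}\xi_1\to\sigma^2+\sum_a\frac{\gamma_a^2|\xi_{1a}|^2}{1-\gamma_as},
\]
where the limits are formed from unconditioned copies of $(g,\xi)$.
\end{lem}

\begin{proof}
For $i=j$ the moment bound follows from the Gaussian one and the independence of $\|\xi_1\|$ and $v_1$. Polarisation gives the case $i\neq j$. The second claim holds because $\sqrt N(v_1,\dots,v_k)$ is $(\xi_1,\dots,\xi_k)$ times a $k\times k$ matrix that tends to the identity.

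Convergence of the Taylor coefficients gives $\tr\Gamma_N\to c$ and $\tr\Gamma_N^2\to\sigma^2+\sum\gamma_a^2$. Fix $\delta>0$ different from all $|\gamma_a|$. By Hurwitz's theorem, the eigenvalues of $\Gamma_N$ outside $[-\delta,\delta]$ converge to the $\gamma_a$ outside this interval. Let $\delta\to0$ slowly with $N$. The large eigenvalues give the sums over $a$. The squares of the small ones sum to $\sigma^2+o(1)$. They give the Gaussian terms in the first two limits by Lindeberg's theorem, and the constant $\sigma^2$ in the third by Chebyshev's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmB}: convergence}
Let $\mathsf s_\lambda$ be the Schur polynomial and $\lambda'$ the conjugate partition. For an $n\times n$ matrix $S$ put $\chi_\lambda(S)=\mathsf s_\lambda(S)/\mathsf s_\lambda(1_n)$.

\begin{lem}\label{char}
Fix $k$ and $L$. As $n\to\infty$,
\[
\chi_\lambda(1-\Gamma)=\prod_{j=1}^k\det\Bigl(1-\frac{\lambda_j'}n\Gamma\Bigr)+o(1),
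\]
uniformly over $\lambda$ with at most $k$ columns and $n$ rows, and over Hermitian $\Gamma$ with $\|\Gamma\|_\circ\le L$.
\end{lem}

\begin{proof}
We use the binomial formula of Okounkov and Olshanski \cite{OO},
\[
\chi_\lambda(1-\Gamma)=\sum_{\eta\subset\lambda}\frac{\mathsf s^*_\eta(\lambda)}{\prod_{(i,j)\in\eta}(n+j-i)}\,\mathsf s_\eta(-\Gamma).
\]
By \cite{OO}, the shifted Schur polynomial $\mathsf s^*_\eta$ has top homogeneous part $\mathsf s_\eta$, vanishes at $\lambda$ unless $\eta\subset\lambda$, and satisfies
\[
\mathsf s^*_\eta(\lambda)=\mathsf s^*_{\eta'}(\lambda')=\frac{|\lambda|!}{(|\lambda|-|\eta|)!}\,\frac{\dim\lambda/\eta}{\dim\lambda},
\]
where $\dim$ counts standard tableaux. Thus $0\le\mathsf s^*_\eta(\lambda)\le(kn)^{|\eta|}$. The denominator is at least $(n/e)^{|\eta|}$. So the coefficient of $\mathsf s_\eta(-\Gamma)$ is at most $(ek)^{|\eta|}$, and for fixed $\eta$ it equals $\mathsf s_{\eta'}(\lambda'/n)+O(1/n)$.

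By \eqref{detb}, the elementary symmetric functions satisfy $|e_l(\Gamma)|\le C_{L,t}\,t^{-l}$ for every $t>0$. The $k\times k$ dual Jacobi--Trudi determinant then gives $|\mathsf s_\eta(\Gamma)|\le k!\,C_{L,t}^k\,t^{-|\eta|}$. Taking $t=2ek$, we may pass to the limit term by term. The dual Cauchy identity finishes the proof.
\end{proof}

Assume now that $\Psi_N\to\Psi$. Let $V$ be Haar unitary, and put $S=V^*\Sigma_N^2V$, $\Gamma=1-S$ and $n=N-k$. Write $S=R^*R$, where $R$ is block upper triangular, its upper $k\times k$ block $R_{[k]}$ is triangular with positive diagonal, and its lower block is $\sqrt{S'}$. Here $S'$ is the Schur complement. Take independent uniform angles $\theta_j$ and an independent Haar matrix $U'\in U(n)$, and put
\[
\widehat{\mathbf G}=\diag(e^{i\theta_1},\dots,e^{i\theta_k},U')\,R=\begin{pmatrix}G_1&B\\0&G'\end{pmatrix},\qquad z_j=(G_1)_{jj}.
\]
Let $F\geq0$ be a function of a matrix and $k$ of its non-zero eigenvalues, invariant under unitary conjugation. We claim that
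\begin{equation}\label{schur}
\E\sum F(U_N\Sigma_N;z_{i_1},\dots,z_{i_k})=\E\Bigl[F(\widehat{\mathbf G};z_1,\dots,z_k)\prod_{i<j\le k}\Bigl|1-\frac{z_j}{z_i}\Bigr|^2\prod_{j\le k}\Bigl|\det\Bigl(1-\frac{G'}{z_j}\Bigr)\Bigr|^2\Bigr].
\end{equation}
To see this, compare the partial Schur decomposition $Q\widehat{\mathbf G}Q^*$ with the partial QR decomposition $Q\widehat{\mathbf G}$. In both, $Q$ ranges over $U(N)/(U(1)^k\times U(n))$. The two Jacobians are
\[
|\Delta(z)|^2\prod_{j\le k}|\det(z_j-G')|^2\qquad\text{and}\qquad\prod_{j\le k}|z_j|^{2(N-j)},
\]
where $\Delta$ is the Vandermonde determinant. A bi-unitarily invariant density takes the same value at both matrices, and the weight in \eqref{schur} is the ratio of the Jacobians. Letting the singular values concentrate at $\Sigma_N$ gives \eqref{schur} for continuous compactly supported $F$, hence for all $F$. The case $k=1$ also shows that non-zero eigenvalues are almost surely simple.

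Let $\Pi$ project onto the first $k$ coordinates and put $\Gamma'=1-S'$. We have $0\oplus S'=S-S\Pi(\Pi S\Pi)^{-1}\Pi S$. It follows that $(0\oplus\Gamma')-\Gamma$ has rank at most $2k$, and that
\[
\|(0\oplus\Gamma')-\Gamma\|+\|B\|\le C\|\Gamma\Pi\|,\qquad\|R_{[k]}-1\|\le C\|\Pi\Gamma\Pi\|.
\]
By Lemma~\ref{gauss}, all moments of $\sqrt N\|\Gamma\Pi\|$ and $N\|\Pi\Gamma\Pi\|$ are bounded. So $\|\Gamma'\|_\circ$ is bounded by a constant, and $\det(1-s\Gamma')\to\Psi(s)$ in probability. We substitute $\theta_j=-x_j/N$, which produces the factor $N^{-k}\prod dx_j/2\pi$. Throughout, $\zeta_j=N(1-z_j)$ stays in a compact set.

\begin{proof}[Verification of \textup{(C1)}]
By the dual Cauchy identity and Schur orthogonality, as in \cite{FK07},
\begin{equation}\label{cauchy}
\E_{U'}\prod_{j\le k}|\det(1-G'/z_j)|^2=\sum_\lambda|\mathsf s_{\lambda'}(z_1^{-1},\dots,z_k^{-1})|^2\chi_\lambda(S').
\end{equation}
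Put $l_j=\lambda'_j+k-j$. The $U'$-average of the weight in \eqref{schur}, times $N^{-k}$, is
\[
\frac{1+o(1)}{N^k}\sum_{N>l_1>\dots>l_k\geq0}\bigl|\det(z_i^{-l_j})\bigr|^2\chi_\lambda(S').
\]
By Lemma~\ref{char} this is bounded. Up to an error tending to zero in probability, it equals
\[
\frac1{k!}\int_{[0,1]^k}|\det(e^{s_j\zeta_i})|^2\prod_j\Psi(s_j)\,ds_j=R_k,
\]
by Andr\'eief's identity. Since $N(1-R_{[k]}^*R_{[k]})=N\Pi\Gamma\Pi$, Lemma~\ref{gauss} shows that $N(1-G_1)\to T^{(k)}$ in distribution for fixed $x_j$. This proves (C1).
\end{proof}

\begin{proof}[Verification of \textup{(C2)}]
Let $k=1$, and write $z=z_1$ and $\mathsf M=z-G'$. Then
\begin{equation}\label{O11}
|\det\mathsf M|^2\cO_{11}=|\det\mathsf M|^2(1+\|B\mathsf M^{-1}\|^2)=|\det\mathsf M|^2+B\adj(\mathsf M^*\mathsf M)B^*.
\end{equation}
Work in an eigenbasis of $S'$. The matrix $\E_{U'}\adj(\mathsf M^*\mathsf M)$ is diagonal, by invariance under conjugation with diagonal unitary matrices. Its $a$-th entry is the mean squared norm of the exterior product of the columns $ze_b-\sqrt{S'_{bb}}\,U'e_b$, $b\neq a$. Expand this product. Different terms are orthogonal on average, because the columns of $U'$ have independent uniform phases. A product of $j$ columns of $U'$ and $n-1-j$ basis vectors has mean squared norm $(j+1)/\binom nj$. Hence
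\[
\frac{\E_{U'}B\adj(\mathsf M^*\mathsf M)B^*}{N|z|^{2n}}=\frac1N\sum_{j=0}^{n-1}|z|^{-2j-2}\,\frac{(j+1)(n-j)}n\sum_a|B_a|^2\chi_{(1^j)}(S'_{\setminus a}),
\]
where $S'_{\setminus a}$ omits the $a$-th eigenvalue. By Lemma~\ref{char} the right side equals
\[
\int_0^1e^{sy}s(1-s)\det(1-s\Gamma')\,NB(1-s\Gamma')^{-1}B^*\,ds+o(N\|B\|^2),
\]
and the integrand is at most $CN\|B\|^2$. The row $B$ is $-1/\bar z$ times the off-diagonal part of the first row of $\Gamma$. So for fixed $s<1$,
\[
NB(1-s\Gamma')^{-1}B^*-Nv_1^*\Gamma_N^2(1-s\Gamma_N)^{-1}v_1\to0
\]
in probability. The first term in \eqref{O11} was treated in (C1). Now (C2) follows from Lemma~\ref{gauss} and \eqref{q}.
\end{proof}

\begin{proof}[Verification of \textup{(C3)}]
Let $\ell$ be the left eigenvector of $G_1$ for $z_1$ with first entry one. Then
\begin{equation}\label{Ok}
\cO_{11}=\|\ell\|^2+\|\ell B(z_1-G')^{-1}\|^2,
\end{equation}
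and $\Delta(\zeta)\ell$ is a polynomial in the entries of $N(1-G_1)$. By \eqref{cauchy} with equal arguments and by Lemma~\ref{char}, we have $\E_{U'}|\det(z_j-G')|^{2k}\le CN^{k^2}$. For a unit vector $w$, the matrix $(1-2ww^*)G'$ has the law of $G'$, and
\[
2z\,w^*\adj(z-G')w=\det\bigl(z-(1-2ww^*)G'\bigr)+\det(z-G').
\]
By polarisation, every entry of $\adj(z_1-G')$ in any fixed orthonormal basis obeys the same moment bound. H\"older's inequality gives
\[
\E_{U'}\Bigl[\cO_{11}\prod_j|\det(z_j-G')|^2\Bigr]\le CN^{k^2}\|\ell\|^2(1+N\|B\|^2).
\]
The factor $N^{k^2}$ cancels against $|\Delta(z)|^2\prod d\theta_j=N^{-k^2}|\Delta(\zeta)|^2\prod dx_j$. What remains has bounded mean.
\end{proof}

Proposition~\ref{crit} now gives the convergence in (II) and (III), also along any subsequence of sizes. For the continuity in (III), let $\Psi^{(l)}\to\Psi$ and fix $f\in C_c(\C^k)$. Choose $N_l\uparrow\infty$ and $\Sigma_{N_l}$ such that $\Psi_{N_l}$ is within $1/l$ of $\Psi^{(l)}$ on $|s|\le l$, and such that $\int f\,dD^{(N_l,k)}_{1,m}$ is within $1/l$ of its limit for $\Psi^{(l)}$. Then $\Psi_{N_l}\to\Psi$, and the convergence just proved applies to this sequence.

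\subsection{Proof of Theorem~\ref{ThmB}: classification}
The ``if'' part of (I) follows from (II). For the converse we use the following form of the mean eigenvalue density; compare \cite{WF}.

\begin{lem}\label{radial}
Let $\Sigma_N$ have distinct positive eigenvalues, $N\geq2$, and put $S=\Sigma_N^2$. Let $s$ be uniform on $(0,1)$ and let $\xi$ be an independent standard Gaussian vector. The squared modulus of a uniformly chosen eigenvalue of $U_N\Sigma_N$ has the law of the unique positive zero of
\[
\Theta(r)=\xi^*\frac{r-S}{(1-s)r+sS}\,\xi .
\]
\end{lem}

\begin{proof}
We have $\Theta'(r)=\xi^*S((1-s)r+sS)^{-2}\xi>0$, and $\Theta$ changes sign, so the zero is unique. Take $k=1$ in \eqref{schur} and \eqref{cauchy}, and put $r=|z_1|^2=v_1^*Sv_1$ and $\mathsf B=1-s+sS/r$. By the beta integral and the rank-one formula for $0\oplus S'$, the weight divided by $N$ is
\[
\int_0^1\det(1-s+sS'/r)\,ds=\int_0^1r^{-1}\,v_1^*S\mathsf B^{-1}v_1\,\det\mathsf B\,ds .
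\]
So the density at $r$ is the integral over $s$ of
\[
r^{-1}\det\mathsf B\ \E\bigl[\delta\bigl(\xi^*(S-r)\xi\bigr)\,\xi^*S\mathsf B^{-1}\xi\bigr].
\]
Here $\delta$ is understood through the coarea formula, and we replaced $v_1$ by $\xi$ because the expression is homogeneous of degree zero. On the support of $\delta$ we have $\xi^*\xi=\xi^*\mathsf B\xi$. The substitution $\xi\mapsto\mathsf B^{-1/2}\xi$ therefore turns the last display into $\E[\delta(\Theta(r))\Theta'(r)]$, which is the density of the zero.
\end{proof}

Suppose that $\|\Gamma_N\|_\circ\to\infty$ along a subsequence. We show that the eigenvalue process of $A_N$ then tends to the empty process. By rotation invariance, it suffices to show for each $L$ that the mean proportion of eigenvalues of $U_N\Sigma_N$ with $||z|^2-1|<L/N$ tends to zero. This annulus is open, so after a small perturbation of $\Sigma_N$ we may apply Lemma~\ref{radial}.

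Fix $s\in(0,1)$. If the zero of $\Theta$ is within $L/N$ of $1$, then $|\Theta(1)|\le C_{s,L}\|\xi\|^2/N$. But $\Theta(1)=\xi^*\Gamma_N(1-s\Gamma_N)^{-1}\xi$ is a combination of independent exponential variables with bounded coefficients. If $\tr\Gamma_N^2\to\infty$, its variance diverges, and $|\Theta(1)|\to\infty$ in probability by the Berry--Esseen theorem. If $\tr\Gamma_N^2$ is bounded, its variance is bounded and its mean diverges, with the same conclusion. Integrating over $s$ proves the claim.

Thus convergence to a non-empty process forces $\|\Gamma_N\|_\circ$ to be bounded. By \eqref{detb} and Montel's theorem, the sequence $\Psi_N$ is then precompact. By (II), all its limit points give the same eigenvalue process. It remains to show that this process determines $\Psi$.

The degenerate $\Psi$ are those for which the points lie on a line, and the line determines $c$. Otherwise the support of $p$ contains an interval. For $y$ in this interval and $\zeta_1-\zeta_2=ix$, the first two correlation measures determine
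\[
\frac{R_2(\zeta_1,\zeta_2)}{R_1(\zeta_1)R_1(\zeta_2)}=1-\frac{|K(y+ix)|^2}{K(y)^2}=x^2(\log K)''(y)+O(x^4).
\]
So they determine $K(w)$ up to a factor $Ce^{C'w}$. Since $K$ is the Laplace transform of a function with support $[0,1]$, we have $C'=0$. Since $\Psi(0)=1$, we have $C=1$. This completes the proof of Theorem~\ref{ThmB}.\qed

\subsection{Proof of Theorem~\ref{ThmC}}
Put $\mathsf d=1+2\nu\Lambda_N+\Lambda_N^2$. It is positive definite, and $\mathsf d-4\nu\Lambda_N\geq0$. Hence $\Gamma_N\le1$ and $\Psi\in\LP$.

Let $\Lambda=V^*\Lambda_NV$ with $V$ Haar unitary, and let $H'$ and $\Lambda'$ be the lower $n\times n$ blocks of $H_N$ and $\Lambda$. We now let $\widehat{\mathbf G}$ be the block upper triangular matrix with lower block $G'=H'-i\Lambda'$, whose first $k$ rows have the entries $z_j=t_j-i\Lambda_{jj}$ on the diagonal and $-2i\Lambda_{jl}$ to the right of it. The Jacobian of the partial Schur decomposition gives
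\begin{multline}\label{schurH}
\E\sum F(H_N-i\Lambda_N;z_{i_1},\dots,z_{i_k})\\
=c_{N,k}\int_{\R^k}\E\Bigl[F(\widehat{\mathbf G};z)\,e^{-N\sum_{j\le k,\,l>j}|\Lambda_{jl}|^2}|\Delta(z)|^2\prod_{j\le k}|\det(z_j-G')|^2\Bigr]e^{-N\sum t_j^2/2}\,dt ,
\end{multline}
where $c_{N,k}$ does not depend on $\Lambda_N$. As before, this is first obtained for a unitarily invariant density of $\Lambda_N$ and then by concentration. It also shows that the eigenvalues are almost surely simple.

\begin{lem}\label{laplace}
Let $\Omega=E/2-i\nu\mathsf J$, where $\mathsf J$ is a Haar conjugate of $\diag(1_k,-1_k)$. There are constants $a_N\neq0$ with the following property. Let $\mathbf A$ be a $2k\times2k$ array of $n\times n$ blocks, each of $\|\cdot\|_\circ$-norm at most $L$. Then
\[
a_N^{-1}\,\E_{H'}\det\bigl(1\otimes(E-H')+\mathbf A\bigr)=\E_{\mathsf J}\det\bigl(1+(\Omega\otimes1)\mathbf A\bigr)+o(1),
\]
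uniformly for fixed $L$. The left side is at most $e^{C(1+L^2)}$ in modulus, with $C$ independent of $N$ and $L$.
\end{lem}

\begin{proof}
Write the determinant as a Grassmann integral, average over $H'$, and apply the Hubbard--Stratonovich transformation, as in \cite{BH}. The expectation becomes $\E_Q\det((E+iQ)\otimes1+\mathbf A)$, where $Q$ is a $2k\times2k$ Hermitian matrix with density proportional to $e^{-N\tr Q^2/2}$. Shift $Q$ to $Q+iE/2$, and put $\mathsf Q=(E/2+iQ)\otimes1$ and $\mathsf D=\max(|\mathsf Q|,\frac12)$. Then
\[
|\det(\mathsf Q+\mathbf A)|^2\le\det(\mathsf D^2+\mathsf Q^*\mathbf A+\mathbf A^*\mathsf Q+\mathbf A^*\mathbf A)\le e^{C(1+L^2)}\det\mathsf D^2 .
\]
The function $\max(|E/2+iq|,\frac12)e^{-q^2/2}$ is maximal exactly at $q=\pm\nu$, and these maxima are non-degenerate. They are also critical points of $\log(E/2+iq)-(q+iE/2)^2/2$. We apply Laplace's method to the eigenvalues of $Q$.

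If $l$ eigenvalues lie near $\nu$ and $2k-l$ near $-\nu$, the squared Vandermonde determinant contributes $N^{-\binom l2-\binom{2k-l}2}$. So $l=k$ dominates all other cases by at least a factor $N$. Its leading coefficient is a product of two Gaussian integrals over Hermitian matrices, and is non-zero. Near this critical manifold, $\det(1+\mathsf Q^{-1}\mathbf A)$ is bounded and equicontinuous in $Q$ by \eqref{detb}. On the manifold, $Q=\nu\mathsf J$ and $\mathsf Q^{-1}=\Omega\otimes1$. This proves both claims.
\end{proof}

Put $x_j=2\nu N(t_j-E)$. The matrix $2i\nu N(G_1-E)$ has diagonal entries $\zeta_j$ with $y_j=4\nu N\Lambda_{jj}$, and entries $4\nu N\Lambda_{jl}$ above the diagonal. The Gaussian factor in \eqref{schurH} is a constant times $(1+o(1))e^{-E\sum x_j/(2\nu)}$.

\begin{proof}[Verification of \textup{(C1)}]
Apply Lemma~\ref{laplace} to the block diagonal $\mathbf A$ with blocks $z_j-E+i\Lambda'$ and $\bar z_j-E-i\Lambda'$. By the cosine--sine decomposition,
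\[
\mathsf J=\begin{pmatrix}W_1&\\&W_2\end{pmatrix}\begin{pmatrix}1-2\mathbf s&2\sqrt{\mathbf s(1-\mathbf s)}\\2\sqrt{\mathbf s(1-\mathbf s)}&2\mathbf s-1\end{pmatrix}\begin{pmatrix}W_1&\\&W_2\end{pmatrix}^* .
\]
Here $W_1,W_2$ are Haar unitary, $\mathbf s=\diag(s_1,\dots,s_k)$ has density proportional to $\Delta(\mathbf s)^2$ on $[0,1]^k$, and the three are independent. The scalar parts of the blocks of $\mathbf A$ have Hilbert--Schmidt norm $O(N^{-1/2})$. By the remark after \eqref{detb}, they contribute only through their traces. With $\boldsymbol\zeta=\diag(\zeta_j)$, the determinant $\det(1+(\Omega\otimes1)\mathbf A)$ is therefore, up to $o(1)$,
\[
e^{\sum_j(Ex_j/(2\nu)-y_j/2)}\,e^{\tr W_1\mathbf sW_1^*\boldsymbol\zeta+\tr W_2\mathbf sW_2^*\bar{\boldsymbol\zeta}}\prod_{l=1}^k\det\bigl(1+2\nu(1-2s_l)\Lambda'+\Lambda'^2\bigr).
\]
The matrix $(0\oplus\Lambda')-\Lambda$ has bounded rank, and its norm tends to zero in probability. So the last product equals $(\det\mathsf d)^k\prod_l\Psi(s_l)+o(1)$ in probability. The Harish-Chandra--Itzykson--Zuber formula and Andr\'eief's identity give
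\[
|\Delta(\zeta)|^2\,\E_{\mathsf J}\Bigl[e^{\tr W_1\mathbf sW_1^*\boldsymbol\zeta+\tr W_2\mathbf sW_2^*\bar{\boldsymbol\zeta}}\prod_l\Psi(s_l)\Bigr]=c_kR_k
\]
with a constant $c_k>0$. All weights are bounded on the support of a test function. Hence, for such a function, \eqref{schurH} equals
\begin{equation}\label{tilt}
C_{N,k}\Bigl(\int\E\Bigl[F\,R_k\prod_{j\le k}e^{-Nv_j^*(\mathsf d-1)v_j}\det\mathsf d\Bigr]\prod_j\frac{dx_j}{2\pi}+o(1)\Bigr),
\end{equation}
where $C_{N,k}$ does not depend on $\Lambda_N$. For $\Lambda_N=0$, the sine kernel limit of the GUE shows that $C_{N,k}\to1$.

By Lemma~\ref{gauss} we may replace $\sqrt Nv_j$ by $\xi_j$. The product in \eqref{tilt} then changes the covariance of each $\xi_j$ from $1$ to $\mathsf d^{-1}$. Under this change $4\nu\xi_i^*\Lambda_N\xi_j$ becomes $\xi_i^*\Gamma_N\xi_j$ with standard $\xi_j$. The second part of Lemma~\ref{gauss} gives (C1).
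\end{proof}

\begin{proof}[Verification of \textup{(C2)}]
For $k=1$, the quantity \eqref{O11} equals
\[
\det(\mathsf M^*\mathsf M+B^*B)=\det\begin{pmatrix}\mathsf M&-1/N\\NB^*B&\mathsf M^*\end{pmatrix}.
\]
This is affine in the rank-one block, so Lemma~\ref{laplace} applies with error $o(1+N\|B\|^2)$. Compared with (C1), the two off-diagonal blocks produce the extra factor
\[
e^{-\Omega_{21}}\Bigl(1+\Omega_{12}\,NB\bigl(1+2\nu(1-2s)\Lambda'+\Lambda'^2\bigr)^{-1}B^*\Bigr).
\]
The phase of $\mathsf J_{12}$ is uniform, and $-\Omega_{12}\Omega_{21}=4\nu^2s(1-s)$. Also, $B$ is $-2i$ times the off-diagonal part of the first row of $\Lambda$. After averaging over the phase, the extra factor is, for fixed $s\in(0,1)$,
\[
1+16\nu^2s(1-s)\,Nv_1^*\Lambda_N^2\,\mathsf d^{-1}(1-s\Gamma_N)^{-1}v_1+o(1)
\]
in probability. The whole integrand is at most $C(1+N\|B\|^2)$. The change of covariance turns the last display into $1+s(1-s)\xi_1^*\Gamma_N^2(1-s\Gamma_N)^{-1}\xi_1$, and Lemma~\ref{gauss} gives (C2).
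\end{proof}

\begin{proof}[Verification of \textup{(C3)}]
Put $L=\|\Lambda_N\|_\circ$. For unit vectors $w,w'$ we have
\[
w^*\adj(z-G')w'=\det(z-G'+w'w^*)-\det(z-G').
\]
By Lemma~\ref{laplace}, the $2k$-th absolute moments over $H'$ of this quantity and of $\det(z_j-G')$ are at most $|a_N|e^{C(1+L^2)}$. We use \eqref{Ok} and H\"older's inequality as before. The normalising constants combine to a fixed multiple of $|C_{N,k}|$. With the moment bound of Lemma~\ref{gauss} we obtain
\begin{equation}\label{unif}
D^{(N,k)}_{1,1}(W^k)\le e^{C(1+\|\Lambda_N\|_\circ^2)}.
\end{equation}
This holds for every Hermitian $\Lambda_N$, with $C$ depending only on $k$, $W$ and $E$.
\end{proof}

Proposition~\ref{crit} completes the proof of Theorem~\ref{ThmC}.\qed

\begin{proof}[Proof of Corollary~\ref{Cor}]
By Theorem~\ref{ThmB}, the limit in (I) occurs if and only if $\Psi_N\to\Psi_\rho$. By Hurwitz's theorem and the expansion of $\log\Psi_N$, this is equivalent to the three stated conditions. Part (III) is a special case of Theorems~\ref{ThmA} and~\ref{ThmC}.

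In (II) we have $\|\Lambda_N\|\to0$, $\tr\Lambda_N\to0$ and $\tr\Lambda_N^2\to t/2$ in probability. Hence $\tr\Gamma_N^2\to8\nu^2t$ and $\tr\Gamma_N\to-4\nu^2t$, so that $\Psi=\Psi_\rho$ with $\rho^2=4\nu^2t$. Apply Theorem~\ref{ThmC} conditionally on $\Lambda_N$, along subsequences where these limits hold almost surely. The variable $\tr\Lambda_N$ is centred Gaussian with variance $O(1/N)$, and $\tr\Lambda_N^2$ is $O(N^{-2})$ times a $\chi^2$ variable with $N^2$ degrees of freedom. So the right side of \eqref{unif} is bounded in $L^2$ for large $N$, and we may average over $\Lambda_N$.
\end{proof}

\section{Concluding remarks}\label{S6}
For uniformly bounded singular values, the weakly non-unitary limits of the overlaps are indexed by $\LP$, and the eigenvalue process alone determines which one occurs. The following points are not covered by our results.
\begin{enumerate}
\item The convergence of $D^{(N,k)}_{1,m}$ is proved in the vague sense. We have not shown locally uniform convergence of the densities, which is the form of the result for the spherical ensemble in \cite{N}.
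\item If a few singular values tend to infinity, we expect further limits, in which $\Psi$ is normalised differently and vanishes at $0$.
\item For the elliptic Ginibre ensemble we treat only the bulk at weak non-Hermiticity. We do not construct the finite-$N$ orthogonal polynomials asked for in \cite[Section 6]{N}.
\item It would be interesting to find a Pfaffian version of \eqref{Dk} for real and quaternion matrices with prescribed singular values.
\end{enumerate}

\end{document}
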